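\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Rnec}{R_{\textnormal{nec}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{A short proof of the data rate bound for worst-case stabilization\\
of linear systems with parametric uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single-input single-output autoregressive plant controlled through
a quantizer with interval cells. The plant coefficients lie in known intervals,
the last of which excludes zero. Okano and Ishii found bounds on the data rate
and on the uncertainty that are necessary for stability, when the output is
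predicted by interval arithmetic and stability is taken in the worst case over
the cells. Their proof constructs an optimal nonuniform quantizer. We obtain the
same bounds, for plants of every order, by an induction that removes the two
outermost cells of a partition. No quantizer has to be constructed, and the cells
need not be symmetric or static. The argument also bounds the average of a
variable data rate. There the inequality is not strict, and an example shows
that equality can occur.
\end{abstract}

\section{Introduction}\label{sec,intro}
This paper is concerned with the number of bits per sample needed to stabilize
an uncertain discrete-time linear plant. When the plant is known, the answer is
determined by the product of its unstable poles
\cite{Wong1999,Tatikonda2004,Nair2004}; see \cite{Nair2007} for a survey.
Necessity is proved by comparing the growth of an uncertainty set under the
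dynamics with its reduction by one transmitted symbol. For uncertain plants,
sufficient data rates were given in \cite{Phat2004,Martins2006}. Necessary rates
are more delicate, because the growth of a quantization cell now depends on its
position as well as on its width.

For autoregressive plants with interval coefficients, Okano and Ishii first
treated uniform quantizers \cite{Okano2012}. They then found a bound valid for
all symmetric quantizers, which is the main result of \cite{Okano2014}
(Theorem~1 there; a preliminary version is \cite{Okano2012b}). Their proof
computes the expansion rate of each cell and exhibits a quantizer that equalizes
these rates. It then proves this quantizer optimal and compares the resulting
thresholds for even and odd numbers of cells. Their later work \cite{Okano2017}
adds packet losses and an uncertain input gain, and proves necessity for scalar
plants. It also goes through the optimal quantizer, with separate estimates for
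ranges that do and do not contain the origin.

Our purpose is to prove the bound of \cite{Okano2014} directly, in the worst-case
setting used in those proofs. The argument has two ingredients.

The first is taken from earlier work. As in the usual volume arguments, we let
the output fall in the cell that expands most. As in \cite{Okano2012,Okano2014},
we follow only the coefficient that represents the product of the poles.

The second is to remove cells from both ends of an interval at once. A recursion
for consecutive boundary points, running outward from the origin, appears in the
proof of \cite[Lemma~3]{Okano2014}. We observe that the sum of the inequalities
for the leftmost and the rightmost cell involves only two lengths: that of the
interval and that of what remains. The position of the origin drops out, and the
bound follows by induction. This makes the exact expansion rates, the optimal
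quantizer, its optimality proof, the comparison of the two thresholds, and the
symmetry assumption all unnecessary.

Section~\ref{sec,problem} fixes the setting, and Section~\ref{sec,nec} states the
theorem. The whole proof is in Section~\ref{sec,proof}. The remaining sections
are complements. Section~\ref{sec,tight} discusses tightness and shows that the
theorem fails if only trajectories with constant coefficients are required to
converge. Section~\ref{sec,average} treats variable data rates, and
Section~\ref{sec,conclusion} contains closing remarks.

Throughout, $\log$ has base $2$ and $\mu$ is the length of an interval. Sums and
products of sets are taken elementwise.

\section{Problem Formulation}\label{sec,problem}
We begin by recalling the system of \cite{Okano2014}, keeping only the features
that the proof needs. The plant is
\begin{align}
 y_{k+1}=a_1y_k+\cdots+a_ny_{k-n+1}+u_k,\qquad
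 a_i\in\calA_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],\label{AR}
\end{align}
where $\epsilon_i\geq0$. The initial values satisfy $|y_k|\leq Y_k$ for
$-n<k\leq0$, with known $Y_k>0$.

At each time $k>-n$, the input range of the encoder is partitioned into $N$
bounded intervals, called cells. The encoder reports the cell $\calY_k$ that
contains $y_k$, so the data rate is $R:=\log N$. The range and the cells may
depend on $k$ and on the earlier reports, and $u_k$ may be any function of the
reports up to time $k$. This includes the scheme of \cite{Okano2014}, whose cells
are those of a fixed symmetric partition of $[-1/2,1/2]$ multiplied by a scaling
parameter $\sigma_k>0$.

The next output is predicted by the interval
\begin{align}
 \calY^-_{k+1}:=\calA_1\calY_k+\calA_2\calY_{k-1}+\cdots+\calA_n\calY_{k-n+1},
 \qquad k\geq0.\label{prediction}
\end{align}
Let $\calP_k$ be the interval of values of $y_k$ that the scheme must be prepared
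for. For $k\leq0$ it is $[-Y_k,Y_k]$. For later times, two conventions are in use.
\begin{itemize}
 \item[(a)] $\calP_{k+1}$ is the whole input range
 $[-\sigma_{k+1}/2,\sigma_{k+1}/2]$, where $\sigma_{k+1}\geq\mu(\calY^-_{k+1})$.
 This corresponds to \cite{Okano2014}, where the inequality is condition (10)
 and the proof of Lemma~2 takes the worst case over all cells.
 \item[(b)] $\calP_{k+1}=\calY^-_{k+1}+u_k$. This corresponds to
 \cite[(6) and (31)]{Okano2017}, where the input range must cover this set and
 the worst case is taken only over the cells that meet it.
\end{itemize}
As in both papers, the quantizer is not allowed to saturate. Under either
convention, therefore,
\begin{align}
 \calP_k\text{ is covered by the cells at time }k,\qquad
 \mu(\calP_k)\geq\mu(\calY^-_k)\ \text{ for }k\geq1.\label{cover}
\end{align}
We use nothing else about the conventions, so our results hold for both.

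A sequence $\{y_k\}_{k>-n}$ is \emph{admissible} if $y_k\in\calP_k$ for every
$k$, where the cells, the inputs, and the sets $\calP_k$ are those generated by
the sequence itself. The system is \emph{stable} if every admissible sequence
converges to zero.

\begin{rem}\label{rem,stability}
Stability is not formally defined in \cite{Okano2014}. The property used in its
proof is that $\sup_{y\in\calY_k}|y|\to0$, and hence $\sigma_k\to0$, whichever
cells occur. The criterion on $\sup_{y\in\calY_k}|y|$ is made explicit in
\cite[Definition~1]{Okano2017}. Since $y_k\in\calY_k$, that property implies
stability as defined here. Like the proofs in both papers, we count outputs
allowed by the prediction even if no single choice of constant coefficients
produces them. Example~\ref{ex,constant} shows that the theorem is false if all
such outputs are ignored.
\end{rem}

\section{Data Rate Bound: Fixed Rate Case}\label{sec,nec}
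We now state the necessary condition. It involves only the last coefficient
$a_n$, which is the product of the poles up to sign.

\begin{assum}\label{asm}
The interval $\calA_n$ does not contain zero, that is, $|a_n^*|-\epsilon_n>0$.
\end{assum}

This is implied by the assumption $|a_n^*|-\epsilon_n>1$ of \cite{Okano2014}.
We write
\begin{align*}
 \alpha:=|a_n^*|+\epsilon_n,\qquad \beta:=|a_n^*|-\epsilon_n,\qquad
 r:=\beta/\alpha.
\end{align*}

\begin{thm}\label{th,nec}
Let Assumption~\ref{asm} hold, and suppose that the system with $N$ cells is
stable in the worst-case sense of Section~\ref{sec,problem}. Then
$\epsilon_n<1$ and
\begin{align}
 R>\Rnec:=
 \begin{cases}
  \log\dfrac{2\log(1-\epsilon_n)}{\log r}&\text{if }\epsilon_n>0,\\[2mm]
  \log|a_n^*|&\text{if }\epsilon_n=0.
 \end{cases}\label{nec}
\end{align}
\end{thm}

For static symmetric quantizers under convention (a), this gives
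\cite[Theorem~1]{Okano2014}, with the same constant and the same strict
inequalities.

\section{Expansion of the Worst Cell}\label{sec,proof}
In this section, we bound the length of an interval in terms of the expanded
lengths of its cells, and then deduce Theorem~\ref{th,nec}. Define the increasing
function
\begin{align*}
 g(x):=\begin{cases}
  (1-r^{x/2})/\epsilon_n&\text{if }\epsilon_n>0,\\
  x/\alpha&\text{if }\epsilon_n=0,
 \end{cases}\qquad x\geq0.
\end{align*}
Since $2\epsilon_n=\alpha(1-r)$, in both cases we have
\begin{align}
 g(0)=0,\qquad \alpha g(1)=\frac{2}{1+\sqrt r}\geq1,\qquad
 \alpha g(N)=2+\beta g(N-2)\quad(N\geq2).\label{rec}
\end{align}

\begin{lem}\label{lem,cells}
Let Assumption~\ref{asm} hold. If a bounded interval $I$ is partitioned into $N$
nonempty intervals $J$, each satisfying $\mu(\calA_nJ)\leq w$, then
$\mu(I)\leq g(N)\,w$.
\end{lem}

\begin{proof}
Reflection preserves length, so we may take $\calA_n=[\beta,\alpha]$. We use
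induction on $N$. If $N=0$, then $I$ is empty. If $N=1$, then
$\alpha\mu(I)\leq\mu(\calA_nI)\leq w\leq\alpha g(1)w$.

For $N\geq2$, let $x_0\leq x_1\leq\cdots\leq x_N$ be the endpoints of the pieces.
For each piece $J$, the closure of $\calA_nJ$ is an interval of length at most
$w$, and it contains $\alpha x$ and $\beta x$ for both endpoints $x$ of $J$.
Whatever the signs of the endpoints, the last and the first piece thus give
\begin{align*}
 \alpha x_N-\beta x_{N-1}\leq w,\qquad \beta x_1-\alpha x_0\leq w.
\end{align*}
Add these inequalities, apply the induction hypothesis to the $N-2$ inner pieces,
and use (\ref{rec}):
\[
 \alpha(x_N-x_0)\leq2w+\beta(x_{N-1}-x_1)
 \leq\bigl(2+\beta g(N-2)\bigr)w=\alpha g(N)w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th,nec}]
We build an admissible sequence step by step. At time $k$, the cells cut
$\calP_k$ into at most $N$ nonempty intervals. Let $J_k$ be one for which
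$w_k:=\mu(\calA_nJ_k)$ is largest, and choose $y_k\in J_k$ with
$|y_k|\geq\frac12\sup_{y\in J_k}|y|$. Then
\begin{align}
 \mu(\calP_k)\leq g(N)\,w_k,\qquad w_k\leq\mu(\calP_{k+n}),\qquad
 w_k\leq4\alpha|y_k|.\label{three}
\end{align}
The first inequality follows from Lemma~\ref{lem,cells}, as $g$ is increasing.
The second follows from (\ref{cover}), because $\calY^-_{k+n}$ contains a
translate of $\calA_n\calY_k\supset\calA_nJ_k$. The third holds because
$\calA_nJ_k\subset[-2\alpha|y_k|,2\alpha|y_k|]$.

If $g(N)\leq1$, then (\ref{three}) gives
\begin{align*}
 2Y_0=\mu(\calP_0)\leq w_0\leq\mu(\calP_n)\leq w_n\leq\mu(\calP_{2n})\leq\cdots.
\end{align*}
Hence $|y_{jn}|\geq Y_0/(2\alpha)$ for all $j\geq0$, contrary to stability.
Therefore $g(N)>1$.

For $\epsilon_n=0$, this says that $N>|a_n^*|$. For $\epsilon_n>0$, it says that
$r^{N/2}<1-\epsilon_n$. Since $0<r<1$, we obtain $\epsilon_n<1$ and
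$N>2\log(1-\epsilon_n)/\log r$, which is (\ref{nec}).
\end{proof}

\section{Tightness and the Role of the Worst Case}\label{sec,tight}
Here we comment first on the lemma and then on the definition of stability.

For even $N$, Lemma~\ref{lem,cells} is tight. The points $\pm g(2l)/2$,
$l=0,1,\dots,N/2$, divide an interval of length $g(N)$ into $N$ cells. By
(\ref{rec}), each cell has expanded length
$\bigl(\alpha g(2l+2)-\beta g(2l)\bigr)/2=1$. Scaled to $[-1/2,1/2]$, this
partition is the quantizer $q_N^*$ of \cite{Okano2014}. For even $N$, its
optimality is thus a consequence of the lemma, and it holds among asymmetric
partitions as well.

The next example shows that Theorem~\ref{th,nec} becomes false if convergence is
required only along trajectories of (\ref{AR}) with constant coefficients. It
uses the known fact that periodic gains can enlarge robustness margins
\cite{Khargonekar1985}.

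\begin{exmp}\label{ex,constant}
Let $n=1$, $\calA_1=[2,4]$, and $Y_0=1$, so that $\epsilon_1=1$. Take the uniform
quantizer on $[-\sigma_k/2,\sigma_k/2]$ with $N=2000$. Let $u_k=-b_k\hat y_k$,
where $\hat y_k$ is the midpoint of $\calY_k$ and $b_k:=3+(-1)^k/\sqrt2$. With
$\theta:=0.9$, set
\begin{align}
 \sigma_0:=100,\qquad
 \sigma_{k+1}:=\max\Bigl\{100\,\theta^{k+1},\
 2\sup_{y\in\calY^-_{k+1}}|y+u_k|\Bigr\}.\label{ex,sigma}
\end{align}
This scheme belongs to the class of \cite{Okano2014} and never saturates.

Fix a constant $a_1\in[2,4]$. For all $j$, we have $|a_1-b_j|\leq2$ and
\begin{align*}
 |(a_1-b_j)(a_1-b_{j+1})|=\bigl|(a_1-3)^2-\tfrac12\bigr|\leq\tfrac12.
\end{align*}
Suppose that $\sigma_j=100\,\theta^j$ for $j\leq k$. For these $j$, the cells have
width $0.05\,\theta^j$, so $y_{j+1}=(a_1-b_j)y_j+e_j$ with
$|e_j|\leq0.1\,\theta^j$. Up to time $k$, it follows that
\begin{align*}
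 |y_{j+1}|\leq2|y_j|+0.1\,\theta^j,\qquad
 |y_{j+2}|\leq\tfrac12|y_j|+0.3\,\theta^j.
\end{align*}
As $0.8<\theta^2$, we get $|y_j|\leq\theta^j$ for even $j\leq k$ and
$|y_j|\leq2.1\,\theta^{j-1}$ for odd $j\leq k$. Hence
$\calY_k\subset[-3\theta^k,3\theta^k]$. The second entry of the maximum in
(\ref{ex,sigma}) is then at most $48\,\theta^k$, and so
$\sigma_{k+1}=100\,\theta^{k+1}$. By induction, $\sigma_k\to0$ and $y_k\to0$ for
every constant $a_1\in\calA_1$ and every $|y_0|\leq1$, although $\epsilon_1=1$.
\end{exmp}

\section{Data Rate Bound: Variable Rate Case}\label{sec,average}
We next let the number of cells at time $k$ be a prescribed integer $N_k\geq1$,
and put
\begin{align*}
 \overline R:=\liminf_{T\to\infty}\frac1T\sum_{k=1}^{T}\log N_k.
\end{align*}
In \cite[Theorem~3]{Okano2014}, this case is handled by dividing time into blocks
and solving a constrained minimization problem on each. With (\ref{three}) at
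hand, one tangent line suffices.

\begin{thm}\label{th,average}
Let Assumption~\ref{asm} hold, and suppose that the system with $N_k$ cells at
time $k$ is stable in the worst-case sense of Section~\ref{sec,problem}. Then
$\epsilon_n<1$ and
\begin{align}
 \sum_{k=1}^{T}(\log N_k-\Rnec)\to\infty\quad\text{as }T\to\infty.\label{excess}
\end{align}
In particular, $\overline R\geq\Rnec$. If every admissible sequence converges to
zero exponentially, then $\overline R>\Rnec$.
\end{thm}

\begin{proof}
Choose $\{y_k\}$ as in the proof of Theorem~\ref{th,nec}. Then (\ref{three})
holds with $N_k$ in place of $N$. It shows that $w_k>0$ for all $k$, that
$w_k\to0$, and that $w_{k-n}\leq g(N_k)w_k$ for $k\geq1$. Consequently,
\begin{align}
 \prod_{k=1}^{T}g(N_k)\geq\frac{w_{1-n}\cdots w_0}{w_{T-n+1}\cdots w_T}
 \to\infty.\label{product}
\end{align}
This forces $\epsilon_n<1$, since otherwise $g<1$.

The function $\phi(t):=\log g(2^t)$ vanishes at $\Rnec$. If $\epsilon_n=0$, then
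$\phi'=1$. Otherwise $\phi'(t)=z/(e^z-1)$ with $z=2^{t-1}\ln(1/r)$, which is
positive and decreasing in $t$. Thus $\phi$ is concave, and with
$c:=\phi'(\Rnec)>0$ we have
\begin{align*}
 \log g(N_k)\leq c\,(\log N_k-\Rnec).
\end{align*}
Summing over $k$ and using (\ref{product}) gives (\ref{excess}). If $y_k$ decays
exponentially, then so does $w_k$. The sum in (\ref{excess}) then grows at least
linearly in $T$, and $\overline R>\Rnec$.
\end{proof}

In \cite[Theorem~3]{Okano2014}, the strict inequality $\overline R>\Rnec$ is
asserted without any condition on the speed of convergence. The following example
shows that it can fail.

\begin{exmp}\label{ex,equality}
Let $n=1$ and $\calA_1=[3/2,2]$. Then $r=1-\epsilon_1=3/4$ and $\Rnec=1$. Use
uniform quantizers with $\sigma_0=2Y_0$ and $\sigma_{k+1}=\mu(\calY^-_{k+1})$,
and let $-u_k$ be the midpoint of $\calY^-_{k+1}$. Whichever cell occurs, $N_k=2$
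gives $\sigma_{k+1}=\sigma_k$, while $N_k=4$ gives
$\sigma_{k+1}\leq\frac58\sigma_k$. Take $N_k=4$ when $k$ is a perfect square and
$N_k=2$ otherwise. Then $\sigma_k\to0$, so the system is stable, but
$\overline R=1=\Rnec$.
\end{exmp}

\section{Conclusion}\label{sec,conclusion}
We have derived the necessary condition of Okano and Ishii from one inequality
for partitions of an interval, proved by removing the two outermost cells. The
proof covers every plant order and allows asymmetric cells that depend on the
past. It also gives the bound on the average data rate, in a corrected form.

Like the original result, ours concerns the worst case over the prediction
(\ref{prediction}), which ignores correlations between past outputs. We have not
determined whether the bound persists for higher-order plants with time-varying
coefficients when the scheme may exploit those correlations.

\end{document}
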